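# Faster and More General Separation for the Simple Plant Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galli and Letchford showed that the 3-client inequalities for the *Simple Plant Location Problem*, with $m$ facilities and $n$ clients, can be separated exactly in $O(mn^3)$ time. We improve this result in both scope and speed. For every fixed $k\ge3$, we separate exactly over *all* valid inequalities that involve at most $k$ clients, and the inequality returned defines a facet. This takes $O(mn^k)$ time by elementary means, and $O\big((m+n)n^{k-0.4}\big)$ time with fast matrix multiplication. For $k=3$ and $m=O(n)$, the time falls from $O(n^4)$ to $O(n^{3.6})$, and to $O(n^{3.252})$ when the point is a vertex of the LP relaxation with $O(n)$ cuts added. We also give a complete linear description of the polytope with four clients, and show that separation is $\mathcal{NP}$-hard when $k$ is part of the input.

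**Keywords:** facility location; polyhedral combinatorics; separation; matrix multiplication

## 1 Introduction

An instance of the *Simple Plant Location Problem* (SPLP), or uncapacitated facility location problem, has a set $I$ of $m$ facilities with opening costs $f_i$, a set $J$ of $n$ clients, and assignment costs $c_{ij}$. One must open some facilities and serve every client from an open one, as cheaply as possible. If $y_i$ indicates that $i$ is open and $x_{ij}$ that $i$ serves $j$, then Balinski's formulation [4] reads

$$
\begin{aligned}
\min\quad & \textstyle\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i && &&(1)\\
\text{s.t.}\quad & \textstyle\sum_{i\in I}x_{ij}=1 && (j\in J) &&(2)\\
& x_{ij}\le y_i && (i\in I,\ j\in J) &&(3)\\
& (x,y)\in\{0,1\}^{mn+m}. && &&(4)
\end{aligned}
$$

The convex hull of the feasible solutions is denoted by $P(m,n)$. The *LP relaxation* has $x\ge0$ and $y\le1$ in place of (4).

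Galli and Letchford [11] gave the first polynomial-time exact separation algorithm for an exponentially large family of facets of $P(m,n)$, the *3-client* inequalities. It takes $O(mn^3)$ time, and their main theorem refines this bound for sparse points.

Call a valid inequality for $P(m,n)$ *$k$-local* if it contains the $x$ variables of at most $k$ clients. There is no restriction on the facilities or the coefficients. Our main result, Theorem 1, solves the separation problem for $k$-local inequalities, for each fixed $k\ge3$, and returns a facet-defining inequality whenever there is a violation. It gives the following running times:

- $O(mn^k)$ without fast matrix multiplication;
- $O\big((m+n)n^{k-0.4}\big)$ with fast matrix multiplication;
- $O\big((m+n+\kappa)n^{k-0.748}\big)$, again with fast matrix multiplication, at a vertex of the LP relaxation with $\kappa$ cuts added.

The theorem also has bounds for sparse points. The case $k=3$ is the problem solved in [11]. The key step is to show that $P(m,k)$ is described by finitely many patterns of inequalities, which do not depend on $m$.

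Section 2 reviews earlier work, and Section 3 describes $P(m,k)$. The algorithms are in Section 4. Section 5 lists the patterns for $k=4$ and treats the case in which $k$ is not fixed. Section 6 concludes.

We write $[k]=\{1,\dots,k\}$, $\chi_S$ for the incidence vector of $S$, $\pi(S)=\sum_{j\in S}\pi_j$, and $x(S:T)=\sum_{i\in S}\sum_{j\in T}x_{ij}$. We assume $m\ge2$ and $n\ge k$. Running times count arithmetic operations and comparisons, and hidden constants depend on $k$. Bounds for sparse points omit the linear time needed to read the point and write the inequality.

## 2 Literature Review

### 2.1 Valid inequalities

The affine hull of $P(m,n)$ is given by (2), so its dimension is $(m-1)n+m$ [8]. The LP relaxation equals $P(m,n)$ when $m\le2$ or $n\le2$, and a complete description is known for $m=3$ [6]; see [16] for a recent short proof.

Cho, Padberg and Rao [7] settled the case $n=3$. Besides the LP relaxation, one needs only the inequalities

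$$
2\sum_{1\le a<b\le3}\Big(x\big(S_{ab}:\{j_a,j_b\}\big)-y(S_{ab})\Big)+x\big(S_{123}:\{j_1,j_2,j_3\}\big)-y(S_{123})\le2, \tag{5}
$$

where $j_1,j_2,j_3$ are distinct clients and $S_{12},S_{13},S_{23},S_{123}$ are disjoint sets of facilities. These are the 3-client inequalities. Further facets and lifting procedures appear in [7, 8, 12]. We know of no earlier complete description for $n=4$ and general $m$.

### 2.2 Separation algorithms

Odd cycle inequalities can be separated in polynomial time [3, 5], but need not define facets. Aardal [1] gave a heuristic for a larger family.

Let $(x^*,y^*)$ be a point of the LP relaxation. As in [11], put

$$E=\{(i,j): x^*_{ij}>0,\ y^*_i<1\},$$

and let $I^*$ and $J^*$ be the sets of facilities and clients that occur in $E$. Theorem 1 of [11] separates (5) in $O(|J^*|^2|E|)$ time. This is the best bound of which we are aware.

Separating over a small projection is the idea behind *local cuts* [2]. For fixed $k$, one can optimise over $P(m,k)$ by enumerating partitions of the clients, so the ellipsoid method [14] already separates $k$-local inequalities in some polynomial time. Our contribution lies in the explicit description and the running times.

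### 2.3 Matrix multiplication

Let $M(a,b,c)$ be the time needed to multiply an $a\times b$ matrix by a $b\times c$ matrix, including input and output. Let $\omega(a,b,c)$ be the exponent of $M(N^a,N^b,N^c)$. This function is symmetric, homogeneous and convex [17]. Le Gall and Urrutia [15] proved that

$$\omega(1,0.31,1)=2,\qquad \omega(1,\tfrac12,1)<2.045,\qquad \omega(1,2,1)<3.252 .$$

The convex function $\theta(\gamma)=\omega(2,\gamma,1)$ therefore satisfies $\theta(2)<4.09$ and

$$\theta(2/7)=3,\qquad \theta(1)<3.252,\qquad \theta(1.4)<3.59. \tag{6}$$

In Subsection 4.3 we adapt Matoušek's technique for dominance products [18], in which values are sorted into blocks and whole blocks are handled by a matrix product.

## 3 The Polytope with $k$ Clients

Let $Q(m,k)=P(m,k)+\{(0,v):v\ge0\}$. Opening a facility never destroys feasibility, so a $y$ variable of a point of $P(m,k)$ can be raised to any value up to 1. Hence

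$$(x,y)\in Q(m,k)\ \Longrightarrow\ (x,\min\{y,1\})\in P(m,k), \tag{7}$$

where the minimum is taken coordinatewise.

A *weighting* is a non-negative function $w$ on the subsets of $[k]$ such that $w(S)=0$ for $|S|\le1$, and the blocks of each partition of $[k]$ have total weight at most 1. The weightings form a full-dimensional polytope $W_k$ in the coordinates with $|S|\ge2$. For $u\in\mathbb R^k$ and $v\in\mathbb R$ with $0\le u_j\le v$ for all $j$, define

$$
\begin{aligned}
\phi_w(u,v)&=\min\Big\{\textstyle\sum_{S}w(S)z_S:\ \sum_S z_S\chi_S=u,\ \sum_Sz_S=v,\ z\ge0\Big\} &&(8)\\
&=\max\big\{\pi\cdot u-\mu v:\ \pi(S)-\mu\le w(S)\text{ for all }S\big\}, &&(9)
\end{aligned}
$$

where $S$ ranges over all subsets of $[k]$. The two values agree by LP duality. One can read $z_S$ as the probability that a given facility is open and serves exactly $S$.

The function $\phi_w$ is non-negative and non-decreasing in $w$. It vanishes when $\sum_ju_j\le v$, since $z$ can then be supported on sets of size at most 1. Let $D_w$ be the finite set of vertices of the feasible region of (9). The maximum is attained in $D_w$, and the constraint for $S=\emptyset$ gives $\mu\ge0$.

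Write $x_i=(x_{ij})_{j\in[k]}$. For any choice of $(\pi^i,\mu^i)\in D_w$, one for each facility, the inequality

$$\sum_{i\in I}\big(\pi^i\cdot x_i-\mu^iy_i\big)\le1 \tag{10}$$

is valid for $Q(m,k)$. Indeed, in an integer solution a closed facility contributes 0, and an open facility serving $S$ contributes at most $w(S)$. The non-empty sets served form a partition, and raising $y$ cannot increase the left-hand side.

**Lemma 1.** *Let $(x,y)\in\mathbb R^{mk+m}$ satisfy (2), (3) and $x\ge0$. Then $(x,y)\in Q(m,k)$ if and only if $\sum_i\phi_w(x_i,y_i)\le1$ for all $w\in W_k$.*

**Proof.** Necessity follows from (9) and (10).

For sufficiency, let $Z$ be the set of tuples $(z^i)_{i\in I}$ in which $z^i$ is feasible in (8) for $(x_i,y_i)$. By the minimax theorem,

$$\min_{z\in Z}\max_{w\in W_k}\sum_{i,S}w(S)z^i_S=\max_{w\in W_k}\sum_i\phi_w(x_i,y_i)\le1 .$$

Take a minimiser and put $a_S=\sum_iz^i_S$.

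Call a family of pairwise disjoint sets of size at least 2 a *packing*. The convex hull of the incidence vectors of packings is down-closed, and $W_k$ is its anti-blocker. By anti-blocking duality [10], $(a_S)_{|S|\ge2}$ lies in this convex hull. So there is a random packing that contains each such $S$ with probability $a_S$. Complete it to a partition by adding singletons. By (2), $\sum_{S\ni j}a_S=1$, so $\{j\}$ is a block with probability $a_{\{j\}}$.

Send each block $S$ to facility $i$ with probability $z^i_S/a_S$, and open the facilities that receive a block. Client $j$ goes to $i$ with probability $\sum_{S\ni j}z^i_S=x_{ij}$. Facility $i$ is open with probability at most $\sum_Sz^i_S=y_i$. Hence $(x,y)\in Q(m,k)$. □

The next lemma uses the basis decomposition of parametric linear programming [21]. Geometrically, it rests on the secondary fan of the cube [13].

**Lemma 2.** *There is a finite set $T_k\subset W_k$, computable from $k$ alone, such that every finite sum $\sum_i\phi_w(u^i,v^i)$ attains its maximum over $w\in W_k$ at a member of $T_k$.*

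**Proof.** The constraint matrix of (8) depends only on $k$. For each basis, each reduced cost is a linear function of $w$. Those that are not identically zero define finitely many hyperplanes, which cut $W_k$ into full-dimensional polytopes. Let $T_k$ consist of the vertices of these pieces.

Fix $(u,v)$ and a piece, and take an optimal basis for some $w$ in the interior of the piece. Its reduced costs stay non-negative on the whole piece, and its primal feasibility does not depend on $w$. So $\phi_w(u,v)$ is linear in $w$ on the piece. The same then holds for any sum of such functions. □

Lemmas 1 and 2 and implication (7) give the following description.

**Proposition 1.** *For all $m$, the polytope $P(m,k)$ is described by the LP relaxation and the inequalities (10) with $w\in T_k$.*

For $k=3$ we have $W_3=[0,1]^4$. By monotonicity, the single weighting with $w(S)=1$ for $|S|\ge2$ suffices. The set $D_w$ then consists of $(0,0)$, the three vectors $(\chi_S,1)$ with $|S|=2$, and $(\frac12\chi_{[3]},\frac12)$. To see this, note that these five vectors are feasible and are tight on five tetrahedra that tile the unit cube. So (10) becomes (5), and we recover the theorem of [7].

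## 4 Separation Algorithms

Fix a point $(x^*,y^*)$ of the LP relaxation, and put

$$\nu=|J^*|,\qquad N_i=\{j:(i,j)\in E\},\qquad d_i=|N_i|,\qquad d=|E|/\nu .$$

Subsection 4.1 reduces separation to the computation of a table of sums. Subsections 4.2 and 4.3 compute the table.

### 4.1 Separation for $k$-local inequalities

For a $k$-tuple $K$ of clients, write $x_{iK}=(x_{ij})_{j\in K}$, and let $x_K$ collect these vectors. Define

$$F_w(K)=\sum_{i\in I^*}\phi_w(x^*_{iK},y^*_i).$$

Tuples with repeated entries are allowed in the tables below, but are ignored when we look for a violation.

Every integer solution for $k$ clients extends to all $n$ clients. So $(x^*,y^*)$ satisfies all $k$-local inequalities if and only if $(x^*_K,y^*)\in P(m,k)$ for every tuple $K$ of $k$ distinct clients. We say that $K$ *fails* if this membership does not hold.

**Lemma 3.** *A tuple $K$ fails if and only if $F_w(K)>1$ for some $w\in W_k$, or equivalently for some $w\in T_k$. If $K$ fails, then so does its restriction to $J^*$.*

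**Proof.** Obtain $y'$ from $y^*$ by replacing each entry equal to 1 with $k$. By (7), $K$ fails if and only if $(x^*_K,y')\notin Q(m,k)$. A facility outside $I^*$ has $\sum_{j\in K}x^*_{ij}\le y'_i$, so it contributes zero to the sum in Lemma 1. Lemmas 1 and 2 now give the first claim.

Suppose that the restriction to $K\cap J^*$ is a convex combination of integer solutions. Each facility with $y^*_i=1$ is open in all of them, and clients outside $J^*$ use only such facilities. We can therefore assign each of these clients $j$ at random, with probabilities $x^*_{ij}$. So $K$ does not fail. □

If $\nu\le2$, nothing is violated [6], and if $3\le\nu<k$, we can lower $k$ to $\nu$. So we assume $\nu\ge k$. As a superset of a failing set also fails, only tuples in $(J^*)^k$ need to be examined.

A failing tuple yields a violated inequality (10) at once. The next lemma shows how to obtain a facet. Its last two steps are lifting arguments of the kind studied in [7].

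**Lemma 4.** *Given $w\in T_k$ and a tuple $K$ of distinct clients with $F_w(K)>1$, one can find in $O(m)$ time a violated $k$-local inequality that defines a facet of $P(m,n)$.*

**Proof.** Let $y'$ be as above. For each facility $i$, choose a member of $D_w$ that is optimal in (9) for $(x^*_{iK},y'_i)$. Group the facilities by this choice into $q\le|D_w|$ non-empty classes. Summing $(x^*_{iK},y'_i)$ over each class gives a point $(\bar x,\bar y)$ for $q$ facilities. It satisfies (2), (3) and $x\ge0$, but violates an inequality (10). So it lies outside $Q(q,k)$, and in particular $q\ge2$.

Since $q$ is bounded in terms of $k$, a precomputed list supplies in constant time a violated inequality

$$\sum_{\ell=1}^q\big(\pi^\ell\cdot x_\ell-\mu^\ell y_\ell\big)\le\pi_0 \tag{11}$$

that defines a facet $\Phi$ of $Q(q,k)$. Validity forces $\mu^\ell\ge0$. We give each facility the coefficients of its class, and output the result. It is valid, because summing over classes maps $Q(m,k)$ into $Q(q,k)$. It is violated, because $y^*\le y'$.

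It remains to show that the output defines a facet. Call an integer solution a *root* if it is tight. We use the following standard fact:

(†) An affine function that vanishes on a facet, but not on the whole polyhedron, is a non-zero multiple of the slack of that facet, modulo (2). In particular, it cannot take both signs on the polyhedron.

*Step 1: (11) defines a facet of $P(q,k)$.* The facet $\Phi$ is the convex hull of the roots plus the cone of the directions $y_\ell$ with $\mu^\ell=0$. We claim that each facility $\ell$ is closed in some root. Suppose not.

If $\mu^\ell>0$, then $y_\ell-1$ vanishes on $\Phi$, contrary to (†). So $\mu^\ell=0$, and we may use (2) to make $\pi^\ell=0$. For all $\ell'$ and $j$, some root assigns $j$ to $\ell'$; otherwise, by (†), inequality (11) would be equivalent to $x_{\ell'j}\ge0$, which is not violated. Moving $j$ from $\ell'$ to $\ell$ in that root shows that $\pi^{\ell'}_j\ge0$. Now take a root in which some $\ell'\ne\ell$ is open, move all clients of $\ell$ to $\ell'$, and close $\ell$. The result is again a root, a contradiction.

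By averaging roots, we find a point of $\Phi$ with all $y_\ell<1$. So imposing $y\le1$ does not reduce the dimension of $\Phi$, and Step 1 follows from (7).

*Step 2: the output defines a facet of $P(m,k)$.* For each $\ell$, the values of $(x_\ell,y_\ell)$ at the roots of (11) span $\mathbb R^{k+1}$. Otherwise, by (†), inequality (11) would be equivalent to a homogeneous inequality in $(x_\ell,y_\ell)$ alone. That inequality would hold at every $(\chi_S,1)$, and hence at $(\bar x_\ell,\bar y_\ell)$, which is impossible.

Choose one representative in each class. By Step 1, there are $\dim P(q,k)$ affinely independent roots that open only representatives. For every other facility $i$, letting $i$ replace its representative gives $k+1$ roots with linearly independent values of $(x_i,y_i)$. In total we have $\dim P(q,k)+(m-q)(k+1)=\dim P(m,k)$ affinely independent roots.

*Step 3: the output defines a facet of $P(m,n)$.* Join two facilities if they are both open in some root in $P(m,k)$. Suppose that this graph has a component $C\ne I$, and take distinct $j,j'\in K$. Then $x(C:\{j\})-x(C:\{j'\})$ vanishes at every root, contrary to (†). So the graph is connected.

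Consider an equation satisfied by all roots in $P(m,n)$, and a client $j\notin K$. Moving $j$ between open facilities shows that the coefficients of the variables $x_{ij}$ are all equal. They can thus be eliminated using (2). By Step 2, the remaining equation is a combination of (2) and the output inequality. □

Since $T_k$ is finite, it now suffices to compute the *table* of all values $F_w(K)$, $K\in(J^*)^k$, for one fixed $w$. Each evaluation of $\phi_w$ takes constant time, by (9).

### 4.2 Exploiting sparsity

**Proposition 2.** *The table can be computed in $O\big(\nu^k+\sum_{i\in I^*}d_i^k\big)$ time.*

**Proof.** For $L\subseteq[k]$, let $u^L$ be $u$ with the entries outside $L$ set to zero, and put

$$g_L(u,v)=\sum_{L'\subseteq L}(-1)^{|L\setminus L'|}\phi_w(u^{L'},v).$$

Möbius inversion gives $\phi_w=\sum_Lg_L$. The function $g_L$ depends only on $v$ and the entries of $u$ in $L$, and it vanishes if one of these entries is zero.

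For each $L$, store the sums of $g_L$ over $I^*$ in an array indexed by $(J^*)^L$. Facility $i$ contributes to at most $d_i^{|L|}$ entries. Each $F_w(K)$ is then the sum of $2^k$ array entries. □

### 4.3 Exploiting fast matrix multiplication

For $A\in(J^*)^{k-1}$, $i\in I^*$ and $0\le t\le y^*_i$, let $\psi_{A,i}(t)=\phi_w\big((x^*_{iA},t),y^*_i\big)$. Then

$$F_w(A,j)=\sum_{i\in I^*}\psi_{A,i}(0)+\sum_{i:\,j\in N_i}\big(\psi_{A,i}(x^*_{ij})-\psi_{A,i}(0)\big). \tag{12}$$

By (9), $\psi_{A,i}$ is piecewise linear with at most $|D_w|$ pieces, which can be found in constant time. It is identically zero unless some entry of $A$ lies in $N_i$, in which case we call $(A,i)$ *active*.

There are $O(\nu^{k-2}|E|)$ active pairs. Within this time bound we can list them, compute the first sum in (12) for every $A$, and sort each $N_i$ by the values $x^*_{ij}$. Only the second sum remains.

**Lemma 5.** *For any integer $s\ge1$, the table can be computed in time*

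$$O\Big(\nu^{k-2}|E|\,s+M\big(\nu^{k-1},\,2\lceil|E|/s\rceil,\,\nu\big)\Big).$$

**Proof.** Cut each sorted list $N_i$ into *blocks* of $s$ consecutive clients and a remainder of fewer than $s$ clients. There are at most $|E|/s$ blocks in all. A block of $N_i$ is *good* for $A$ if $\psi_{A,i}$ is affine on the interval spanned by the values $x^*_{ij}$ in the block. For a given $i$, these intervals have disjoint interiors. So fewer than $|D_w|$ blocks of $N_i$ are not good for $A$.

Form a matrix $X$ with one row for each $A$ and two columns for each block. If a block of $N_i$ is good for $A$, the two entries are numbers $\alpha,\beta$ such that $\psi_{A,i}(t)-\psi_{A,i}(0)=\alpha+\beta t$ on its interval. Otherwise both entries are zero.

Form a matrix $Y$ with two rows for each block and one column for each $j\in J^*$. For a block of $N_i$, the two entries are $1$ and $x^*_{ij}$ if $j$ is in the block, and zero otherwise.

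Entry $(A,j)$ of $XY$ is the part of the second sum in (12) that comes from good blocks. The other blocks and the remainders are handled directly, in $O(s)$ time per active pair. □

In a cutting-plane algorithm, the point is usually a vertex of the current relaxation. This permits a further saving.

**Lemma 6.** *Suppose that $(x^*,y^*)$ is a vertex of the LP relaxation with $\kappa$ arbitrary inequalities added. Then the table can be computed in $O\big(M(\nu^{k-1},\,|I^*|+\nu+\kappa,\,\nu)\big)$ time.*

**Proof.** At most $\nu+\kappa$ pairs $(i,j)\in E$ have $x^*_{ij}<y^*_i$. Otherwise, some non-zero change to these variables would preserve the $\nu$ equations (2) for $J^*$ and the left-hand sides of the added inequalities. A small step in either direction would then be feasible, which is impossible at a vertex.

So there are $R\le|I^*|+\nu+\kappa$ distinct pairs $(i,t)$ with $t=x^*_{ij}$ for some $(i,j)\in E$. Use these pairs to index the columns of $X$ and the rows of $Y$. Give $X$ the entries $\psi_{A,i}(t)-\psi_{A,i}(0)$. Give $Y$ the entry 1 when $x^*_{ij}=t$, and 0 otherwise. Then $XY$ is the second sum in (12). Since $|E|\le R\nu$, the preliminary work is $O(\nu^{k-1}R)$, which the product dominates. □

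We can now state the main result.

**Theorem 1.** *Fix $k\ge3$ and $\varepsilon>0$. Given a point of the LP relaxation, one can either find a violated $k$-local inequality that defines a facet of $P(m,n)$, or conclude that no $k$-local inequality is violated, within each of the following time bounds:*

*(a) $O\big(\nu^k+\sum_{i\in I^*}d_i^k\big)$, which is $O(mn^k)$, without fast matrix multiplication;*

*(b) $O\big(\nu^{k+0.6}+\nu^{k-1.4}|E|\big)$, which is $O\big((m+n)n^{k-0.4}\big)$;*

*(c) $O\big(\nu^{k+\varepsilon}+\nu^{k-0.1+\varepsilon}d^{0.7}\big)$, provided that $d\le\nu$;*

*(d) $O\big(\nu^{k-0.748}(|I^*|+\nu+\kappa)\big)$, provided that the point is a vertex of the LP relaxation with $\kappa$ inequalities added.*

**Proof.** By Lemmas 3 and 4, it suffices to compute the table for each $w\in T_k$. Part (a) is Proposition 2. In the other parts, we split the rows of $X$ into $\nu^{k-3}$ groups of $\nu^2$ and apply (6).

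For (b), use Lemma 5 with $s=\lceil\nu^{0.6}\rceil$. The first term is $O(\nu^{k-1.4}|E|)$. The inner dimension splits into $O(1+|E|/\nu^2)$ pieces of size $O(\nu^{1.4})$. Each piece costs $O(\nu^{k+0.6})$, since $\theta(1.4)<3.6$.

For (c), let $\delta=\max\{1/7,\log_\nu d\}$, so that $1/7\le\delta\le1$ and $|E|\le\nu^{1+\delta}$. Use Lemma 5 with $s=\lceil\nu^{0.9-0.3\delta}\rceil$. The first term is $O(\nu^{k-0.1+0.7\delta})$, and the inner dimension is $O(\nu^{0.1+1.3\delta})$. By (6), the inequality

$$\theta(0.1+1.3\delta)\le2.9+0.7\delta$$

holds at $\delta=1/7$ and at $\delta=1$. By convexity, it holds in between. So the product costs $O(\nu^{k-0.1+0.7\delta+\varepsilon})$. Rounding $\delta$ up to a sufficiently fine finite grid makes the hidden constant independent of $\delta$.

For (d), use Lemma 6, split the inner dimension into pieces of size $\nu$, and recall that $\theta(1)<3.252$. □

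For $k=3$, the bound of [11] is $O(\nu^3d)$. Part (a) is never worse, and is better when $d$ is large and the degrees $d_i$ are much smaller than $\nu$. Part (b) gains a factor of $\nu^{0.4}$ when $d\ge\nu$. Part (c) gains a factor of $\min\{d,\nu^{0.1}d^{0.3}\}/\nu^\varepsilon$ when $d\le\nu$. Thus the gain is polynomial whenever $d$ is at least a fixed positive power of $\nu$.

Better matrix multiplication bounds carry over directly. For example, the recent preprint [19] gives $\omega(1,0.709,1)<2.092$ in characteristic zero. This implies $\theta(1.43)\le0.57+1.43\cdot2.092<3.57$, and taking $s=\lceil\nu^{0.57}\rceil$ turns (b) into $O\big((m+n)n^{k-0.43}\big)$. Theorem 1 does not rely on that preprint.

## 5 Other Values of $k$

### 5.1 Four clients

The set $T_k$ built in Lemma 2 is very large. For $k=4$, a short list will do. Write $w_{ab}$ for $w(\{a,b\})$. Call $w\in W_4$ *maximal* if $w(S)=1$ for $|S|\ge3$, and complementary pairs have total weight 1. Such a weighting is determined by $(w_{12},w_{13},w_{14})\in[0,1]^3$. This is the cube of four-person constant-sum games of von Neumann and Morgenstern [20].

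**Proposition 3.** *In Lemma 2, Proposition 1 and Theorem 1, one can take $T_4$ to consist of the maximal weightings for which, after relabelling the clients, $(w_{12},w_{13},w_{14})$ is one of*

$$
\begin{gathered}
(\tfrac12,\tfrac12,\tfrac12),\quad(1,1,0),\quad(1,1,1),\quad(\tfrac23,\tfrac23,\tfrac13),\quad(\tfrac23,\tfrac23,\tfrac23),\quad(1,1,\tfrac12),\\
(\tfrac34,\tfrac34,\tfrac12),\quad(\tfrac23,\tfrac23,\tfrac12),\quad(\tfrac45,\tfrac45,\tfrac35),\quad(1,\tfrac12,\tfrac12),\quad(\tfrac23,\tfrac12,\tfrac12),\quad(1,\tfrac34,\tfrac34).
\end{gathered}
$$

**Proof.** Every weighting is dominated by a maximal one, so we consider only these. Put $h=(1,\,2w_{12}-1,\,2w_{13}-1,\,2w_{14}-1)$. Relabelling the clients can permute $h_2,h_3,h_4$ and change any two of their signs. So we may assume that $h$ lies in the cone

$$\mathcal C=\{h:h_1\ge h_2\ge h_3\ge|h_4|\}.$$

*Change of coordinates.* Let $H$ be the symmetric orthogonal matrix

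$$H=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},$$

and let $\tilde H$ be $H$ with its first row negated. The affine bijection $\chi_S\mapsto e_1+\tilde H\chi_S$ sends $\emptyset$ to $e_1$, $\{1,j\}$ to $e_j$, and $\{j\}$ to $He_j$. Complementary sets go to opposite vectors.

In (8), replace the cost $w(S)$ by $2w(S)+1-|S|$. For fixed $(u,v)$, this doubles the objective and adds a constant. The new cost is $\pm h_j$ at $\pm e_j$, and zero at $\pm He_j$. The objective is therefore $h\cdot r$, where $r_j$ is the value of $z$ at $e_j$ minus its value at $-e_j$. We now allow any $h\in\mathcal C$.

Put $g=Hh$. If $h$ is interior to $\mathcal C$, then so is $g$. We claim that the optimal $r$ is unique for interior $h$, unless

$$h_4=0,\quad g_4=0,\quad h_1=3h_2,\quad g_1=3g_2,\quad h_1-h_2=2h_3\quad\text{or}\quad h_1-h_2=2h_4. \tag{13}$$

*Proof of the claim.* Assume $h_4g_4\ne0$. Then the $|h_j|$ are distinct and non-zero, and so are the $|g_j|$. Let $\delta\ne0$ be the difference of two optimal vectors $r$, so that $h\cdot\delta=0$.

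The dual constraints are $|h_j-a_j|\le t$ and $|(Ha)_j|\le t$ for all $j$, and they force $t>0$. Take an optimal $(a,t)$, and write $h-a=t\xi$ and $Ha=t\eta$. Then

$$h=t(\xi+H\eta),\qquad \xi,\eta\in[-1,1]^4 .$$

Define $r'$ from the points $\pm He_j$ as $r$ was defined from $\pm e_j$. The constraints fix $r+Hr'$. Complementary slackness thus gives $\delta_j=0$ if $|\xi_j|<1$, and $(H\delta)_j=0$ if $|\eta_j|<1$. There are three cases.

(i) *All $|\eta_j|=1$.* Since $h\cdot\delta=0$, at least two entries of $\delta$ are non-zero, and the corresponding entries of $\xi$ are $\pm1$. Either $H\eta\in\{\pm1\}^4$, or $H\eta=\pm2e_l$ for some $l$. The first option puts two of the $|h_j|$ in $\{0,2t\}$, which is impossible. Under the second, these two values are $3t$ and $t$, and the others are at most $t$. So $h_1=3h_2$.

(ii) *All $|\xi_j|=1$.* The same argument applies to $g=t(\eta+H\xi)$ and $H\delta$, and gives $g_1=3g_2$.

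(iii) *Both $\xi$ and $\eta$ have an entry in $(-1,1)$.* Signed permutations with an even number of sign changes preserve the sets $\{\pm e_j\}$ and $\{\pm He_j\}$. After applying one, and temporarily leaving $\mathcal C$, we may assume $|\xi_4|<1$ and $|\eta_1|<1$. Then

$$\delta_4=0,\qquad \delta_1+\delta_2+\delta_3=0,\qquad H\delta=(0,-\delta_3,-\delta_2,\delta_1).$$

None of $\delta_1,\delta_2,\delta_3$ is zero, or else two entries of $h$ would be equal. So the other six entries of $\xi$ and $\eta$ are $\pm1$. Put $\sigma=(\eta_4,-\eta_3,-\eta_2)$, $\bar\sigma=\sigma_1+\sigma_2+\sigma_3$ and $\tau=(\eta_1-\bar\sigma)/2$. Then

$$h_j/t=\tau+\xi_j+\sigma_j\quad(j\le3),\qquad h_4/t=\tau+\xi_4+\bar\sigma .$$

The three numbers $\xi_j+\sigma_j$ are distinct, so they are $2,-2,0$ in some order, and $\bar\sigma=\pm1$. Negating $h,\xi,\eta$ if necessary, assume $\bar\sigma=-1$. Then $0<\tau<1$. Changing two signs and reordering turns $h/t$ into $(2+\tau,\,2-\tau,\,\tau,\,\zeta)$ with $-\tau<\zeta<2-\tau$.

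This vector lies in $\mathcal C$, possibly after its last two entries are swapped. Each orbit of the signed permutations used has only one point in $\mathcal C$. So the original $h$ has $h_1-h_2=2h_3$ or $h_1-h_2=2h_4$. The claim follows.

*Extreme rays.* The hyperplanes (13) cut $\mathcal C$ into cones. Inside each cone the optimal $r$ is unique, and hence constant. So the optimal value is linear on each cone, for every $(u,v)$. It therefore suffices to take for $T_4$ the extreme rays of the cones, scaled to $h_1=1$.

In the coordinates $(A,B,C,D)=(h_1-h_2,\,h_2-h_3,\,h_3-h_4,\,h_3+h_4)$, the cone $\mathcal C$ is the non-negative orthant, and (13) reads

$$C=D,\quad A=C,\quad A=2B+C+D,\quad D=2B+A+C,\quad A=C+D,\quad D=A+C .$$

When $B=0$, there are four distinct planes. With the coordinate planes, they give nine rays $(A,C,D)$:

$$(1,0,0),\ (0,1,0),\ (0,0,1),\ (1,1,0),\ (1,0,1),\ (0,1,1),\ (1,1,1),\ (2,1,1),\ (1,1,2).$$

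When $B>0$, the two equations containing $B$ cannot both hold. If neither holds, the ray is $(0,1,0,0)$. If one holds, then $(A,C,D)$ is one of the nine rays, with $A>C+D$ or $D>A+C$. This gives $(2,1,0,0)$ and $(0,1,0,2)$. Converting the twelve rays by $w_{1j}=(1+h_j/h_1)/2$ yields the stated list. □

Propositions 1 and 3 describe $P(m,4)$ completely for every $m$. We do not claim that the description is irredundant.

### 5.2 Unbounded $k$

**Proposition 4.** *Deciding whether a point of the LP relaxation violates a $k$-local inequality is $\mathcal{NP}$-hard when $k$ is part of the input, and W[1]-hard with parameter $k$.*

**Proof.** We give a polynomial reduction from $k$-clique, with $k\ge3$, which is hard in both senses [9]. Given a graph on $V$, create a client $(l,v)$ of *colour* $l$ for each $l\in[k]$ and $v\in V$. Let $U$ be the set of triples $(l,l',v)$ with $1\le l<l'\le k$ and $v\in V$.

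The triple $(l,l',v)$ is *used* by the client $(l,v)$, by the clients $(l',v')$ with $v'$ adjacent to $v$, and by all clients of colours other than $l$ and $l'$. For $k$ clients of distinct colours, the number $p$ of triples used by all of them equals the number of adjacent pairs among their vertices.

Put $p_0=\binom k2$ and $\lambda=1/(2k|U|)$, and define $\beta$ by $k\beta=1-(p_0-1)\lambda/(k-1)$. Then $\lambda|U|\le\beta\le1/k$. The facilities and the point are as follows:

- Each triple is a facility with $y^*=(k-1)\lambda$. It has $x^*=\lambda$ for the clients that use it, and $x^*=0$ for the others.
- For each colour $l$, a facility $a_l$ has $y^*=\beta$. It has $x^*=0$ for the clients of colour $l$, and $x^*=\beta$ for the others.
- A last facility has $y^*=1$ and receives the rest of each client, which is at least $1/(2k)$.

We apply Lemma 3 to a tuple $K$ of distinct clients. Each $a_l$ contributes at most $\beta$ to $F_w(K)$. A triple contributes zero unless all of $K$ uses it.

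Suppose that two clients of $K$ have the same colour $l$, and let $t$ be the weight of this pair. Then $a_l$ contributes at most $\beta(1-t)$. A triple used by all contributes at most $t\lambda$, as we can put $z=\lambda$ on the pair and on the other $k-2$ singletons. So $F_w(K)\le k\beta-t(\beta-\lambda|U|)\le1$.

Now suppose that the colours are distinct. A triple used by all contributes at most $\lambda/(k-1)$, as we can put $z=\lambda/(k-1)$ on $[k]$ and $z=\lambda(k-2)/(k-1)$ on each singleton. Hence

$$F_w(K)\le k\beta+p\lambda/(k-1).$$

Equality holds for the weighting with $w(S)=\min\{1,(|S|-1)/(k-2)\}$ for $S\ne\emptyset$. Indeed, each $a_l$ then contributes $\beta$, and $\pi_j=\mu=1/(k-1)$ is feasible in (9). So $K$ fails if and only if $p=p_0$, that is, if and only if its vertices form a clique. □

## 6 Concluding Remarks

The results here are theoretical, and we have not tested them computationally. The hidden constants grow rapidly with $k$, and parts (b)–(d) of Theorem 1 use matrix multiplication algorithms that are not practical at present. Part (a) with $k=3$, or with $k=4$ and the twelve weightings of Proposition 3, is the natural candidate for experiments.

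We make no claim that our exponents are optimal. In particular, we leave open whether the bound in part (d) can be matched at points that are not vertices, and whether the 3-client inequalities can be separated in $O(n^{3-\varepsilon})$ time when $m$ is polylogarithmic in $n$.
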